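\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal K}
\newcommand{\Sol}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\sd}{\mathsf d}
\newcommand{\sff}{\mathsf f}
\newcommand{\so}{\mathsf o}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{r^{\mathrm{tan}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Lower Bounds for Approaching Exact Equilibria of\\
Weakly Monotone Finite-Horizon Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
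We study the cost of getting close to an exact mean-field equilibrium (MFE) in
weakly monotone games with horizon $H$ and population-independent transitions.
Ayd{\i}n, Ba\c{s}ar and Saldi showed that anchored projected gradient descent has
residual $O(1/\sqrt T)$ in such games and converges to an exact MFE, with no rate
for the distance. We give one time-homogeneous game with ten states, two actions,
quadratic rewards and a unique MFE in which their method, anchored at the uniform
policy, converges in distance at exactly the rate $T^{-1/(2^{H+1}-2)}$. In this
game it needs $2^{2^{H-O(1)}}$ iterations to settle within a small constant
distance of the MFE. Conversely, $2^{2^{O(H)}}$ iterations suffice in every fixed
weakly monotone game with polynomial rewards and rational data. For arbitrary
algorithms, we show that approximating the unique MFE of a weakly monotone game
with quadratic rewards to a small constant distance is \textsc{PosSLP}-hard. It is
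\textsc{Square-Root-Sum}-hard for a single fixed reward function and transition
kernel, with only the initial distribution and the horizon, in unary, as input.
\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a large population of identical agents through
one representative agent who responds to the distribution of the others. The
theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines
\cite{HMC}. We work with the discrete-time model of \cite{SBR}, with finitely many
states and actions and a finite horizon $H$.

Computing an MFE is PPAD-hard in general \cite{YGH}, and monotonicity of the reward
is a standard way around this obstacle. If the transitions do not depend on the
population, the equilibria of a weakly monotone MFG are the solutions of a monotone
inclusion over occupation measures \cite{HZ,ABS}. Ayd{\i}n, Ba\c{s}ar and Saldi
\cite{ABS} apply anchored gradient descent \cite{CZ} to this inclusion and obtain
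two guarantees. The residual after $T$ iterations is $O(\sqrt{H/T})$, and the
iterates converge to the exact MFE nearest to the anchor. They present the method
as a tractable way of computing exact equilibria. The second guarantee, however,
comes without a rate.

The difference between the two guarantees matters whenever the model is used for
prediction. A small residual says that agents gain little by deviating. It does not
by itself say that the computed population resembles an equilibrium population. In
this work we ask how far the second guarantee can be strengthened. We keep the
states, actions, rewards and transitions fixed and let the horizon grow, so that
slow convergence cannot be blamed on a small coefficient or a large state space.

For polynomial rewards, the worst-case number of iterations turns out to be doubly
exponential in $H$, and quadratic rewards already attain this growth. The reason is
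that a weakly monotone game can enforce convex constraints between consecutive
stages while leaving the agents indifferent among all flows that satisfy them. Such
constraints can take the square root of an error at every stage. The same mechanism
lets the first move of the population reveal the outcome of a computation carried
out at doubly exponentially small scales, which gives hardness results for all
algorithms.

\subsection{Related Work}

The occupation-measure inclusion appears in the work of Hu and Zhang \cite{HZ}, who
obtain polynomial rates for exploitability. Last-iterate convergence under weak
monotonicity is studied in \cite{IAA}, and mirror-prox methods on the occupation
polytope are studied in \cite{MP}. The step sizes used in \cite{ABS} come from
\cite{Surina,CZ}. The example in \cite[Proposition 1]{ABS} shows that the residual
rate $1/\sqrt T$ is attained at $H=2$; it does not address the dependence of the
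distance on the horizon.

Rates in distance are usually derived from error bounds. Borwein, Li and Tam
\cite{BLT} do this for averaged iterations, and Barros et al.\ \cite{BGBS} for
Halpern iterations. Our upper bounds follow the same route. Without an error bound,
selecting a prescribed solution is intractable for zero-respecting methods when the
instance may depend on the number of iterations \cite{ZCXZ}. Our example is a single
game for all $T$ and $H$. Its repeated-squaring constraints are a classical source of
poor error bounds for convex quadratic and semidefinite systems \cite{WP,Sturm}. What
we add is their realization in a fixed time-homogeneous MFG and a two-sided analysis
of the anchored iterates.

The computational gap between an almost-equilibrium and a point near an equilibrium
was established by Etessami and Yannakakis \cite{EY}. They prove
\textsc{Square-Root-Sum}- and \textsc{PosSLP}-hardness for general three-player
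games, and we borrow their idea of computing at a tiny scale and then amplifying.
Tarasov and Vyalyi \cite{TV} reduce the comparison of arithmetic circuits to
semidefinite feasibility. Balaji et al.\ \cite{Balaji} prove that finite-horizon
Markov decision processes are EXPTIME-complete when the horizon is written in
binary. In these reductions the model grows with the input. We preserve
monotonicity, and we can keep the reward function and the kernel fixed. For this we
use the stack encoding of Siegelmann and Sontag \cite{SS} and Tiwari's treatment of
sums of square roots by Newton's method \cite{Tiwari}.

\subsection{Contributions}

All games below are time-homogeneous and weakly monotone, with
population-independent transitions and rational data.
\begin{enumerate}
\item We construct a ten-state game with quadratic rewards and a unique MFE in which
the iteration of \cite{ABS}, anchored at the uniform policy, has distance
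$\Theta(T^{-1/(2^{H+1}-2)})$ from the MFE for each fixed $H$. Once $T$ exceeds a
polynomial in $H$, the number of stages within distance $1/12$ of equilibrium is
$\min\{H,\log_2\log_2T\}+O(1)$ (Theorem~\ref{thm:slow}).
\item We prove that, in every fixed game with polynomial rewards and from every
anchor, $(2/\varepsilon)^{2^{O(H)}}$ iterations give distance $\varepsilon$ from the
limit (Theorem~\ref{thm:upper}). The doubly exponential delay of the state measures
cannot occur for affine or for strictly monotone polynomial rewards
(Proposition~\ref{prop:fast}).
\item We show that the first move of the unique MFE of a game with quadratic rewards
can encode the answer of a machine with unit-cost integer arithmetic
(Theorem~\ref{thm:sim}). Finding this move is \textsc{PosSLP}-hard. For suitable
fixed $(S,A,r,P)$ it is \textsc{Square-Root-Sum}-hard with $H$ in unary, and
EXPTIME-hard with $H$ in binary (Corollary~\ref{cor:hard}).
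\end{enumerate}
The table gives, for a fixed game, the number of anchored iterations after which
every state measure stays within $\ell_1$ distance $1/12$ of its limit.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Result & Monotonicity & Rewards & Iterations\\
\midrule
\cite{ABS} & Weak & Lipschitz & finite, no bound given\\
Proposition~\ref{prop:fast}(a) & Strict & Polynomial & $O(H^2)$\\
Proposition~\ref{prop:fast}(b) & Weak & Affine & at most $2^{O(H)}$\\
Theorem~\ref{thm:upper} & Weak & Polynomial & at most $2^{2^{O(H)}}$\\
Theorem~\ref{thm:slow} & Weak & One quadratic example & at least $2^{2^{H-O(1)}}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Our results are consistent with both convergence guarantees of \cite{ABS}. They show
that the polynomial iteration count there concerns the residual and does not extend
to the distance from an exact MFE.
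\end{remark}

\section{Preliminaries}

\subsection{Discrete-Time Mean-Field Games}

A game is a tuple $(S,A,r,P,\mu_0,H)$. Here $S$ and $A$ are finite,
$r:S\times A\times\mathcal P(S)\to\R$ is the reward, $P(\cdot\mid s,a)$ is the
transition kernel, $\mu_0$ is the initial distribution, and $H\ge2$. We write
$N=H-1$ for the last stage and $\|\cdot\|$ for the Euclidean norm. A policy flow
$\pi$ induces state measures $\mu_h$ and occupation measures
$\rho_h(s,a)=\pi_h(a\mid s)\mu_h(s)$ for $0\le h\le N$. The occupation flows form the
polytope
\[
\K=\Bigl\{\rho\ge0:\ \sum_a\rho_0(s,a)=\mu_0(s),\quad
\sum_a\rho_{h+1}(s',a)=\sum_{s,a}P(s'\mid s,a)\rho_h(s,a)\Bigr\},
\]
which we abbreviate as $\{\rho\ge0:\mathbf A\rho=\mathbf b\}$. Its diameter is at
most $\sqrt{2H}$. Put $\mu_h^\rho(s)=\sum_a\rho_h(s,a)$ and
\[
F(\rho)_{h,s,a}=-r(s,a,\mu_h^\rho),\qquad
\gap(\rho)=\max_{\rho'\in\K}\ip{F(\rho)}{\rho-\rho'}.
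\]
The gap is the exploitability, that is, the most that one agent can gain by
deviating when the population follows $\rho$. The occupation flows of MFEs form the
set $\Sol=\{\rho\in\K:\gap(\rho)=0\}$ \cite[Theorem 1]{ABS}. We call the MFE
\emph{unique} if $\Sol$ is a single point.

\begin{assumption}[Weak monotonicity]\label{ass:mon}
$\ip{F(\rho)-F(\rho')}{\rho-\rho'}\ge0$ for all $\rho,\rho'\in\K$.
\end{assumption}

\begin{assumption}[Polynomial rewards]\label{ass:poly}
Each $r(s,a,\cdot)$ is a polynomial with rational coefficients, and $P$ and $\mu_0$
are rational.
\end{assumption}

These imply the assumptions of \cite{ABS}, so $\Sol$ is nonempty, compact and convex.
Our examples satisfy a stronger form of Assumption~\ref{ass:mon}.

\begin{definition}
The reward is \emph{stagewise monotone} if $r(s,a,\mu)=r_0(s,a)-g(s,\mu)$ and
\[
\Delta(\mu,\nu):=\sum_s\bigl(g(s,\mu)-g(s,\nu)\bigr)\bigl(\mu(s)-\nu(s)\bigr)\ge0
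\qquad\text{for all }\mu,\nu\in\mathcal P(S).
\]
It is \emph{strictly monotone} if, in addition, $\Delta(\mu,\nu)>0$ for $\mu\ne\nu$.
\end{definition}

A stagewise monotone reward satisfies Assumption~\ref{ass:mon} for every $\mu_0$ and
every $H$.

\subsection{The Anchored Iteration}

Since $F$ acts stage by stage, it has a Lipschitz constant $L>0$ on $\K$ that does
not depend on $H$. Fix any such $L$, a number $\gamma\ge2$, and an anchor
$\rho^0\in\K$. The method of \cite{ABS} is
\begin{equation}\label{eq:alg}
\rho^{k+1}=\Pi_\K\bigl((1-\beta_k)\rho^k+\beta_k\rho^0-\alpha_kF(\rho^k)\bigr),
\qquad \alpha_k=\frac1{L\sqrt{k+\gamma}},\quad \beta_k=\frac{\gamma}{k+\gamma}.
\end{equation}
We write $\mu^k$ for the state flow of $\rho^k$. Throughout, $C$ denotes a constant
that depends only on $(S,A,r,P,\mu_0,L,\gamma)$ and may change from line to line. A
constant $C_H$ may also depend on $H$.

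Let $N_\K$ be the normal cone of $\K$, and let
$\res(\rho)=\dist(0,F(\rho)+N_\K(\rho))$ be the tangent residual. Then
$\gap(\rho)\le\sqrt{2H}\,\res(\rho)$. Cai and Zheng \cite[Theorem 2]{CZ} prove that
\[
\res(\rho^k)\le 25(\sqrt{12}+1)\,\gamma L\,\dist(\rho^0,\Sol)\big/\sqrt{k-1+\gamma}.
\]
Their proof evaluates $F$ only at the iterates and at a solution, so it applies on
$\K$, as noted in \cite{ABS}. We use it in the form
\begin{equation}\label{eq:rate}
\res(\rho^k)\le C\sqrt{H/k},\qquad \gap(\rho^k)\le CH/\sqrt k\qquad(k\ge1).
\end{equation}

\section{Chains of Convex Constraints as Mean-Field Games}\label{sec:chain}

Both of our constructions are variational inequalities in which one operator couples
each pair of consecutive stages. This section turns such a problem into a game whose
size is independent of the horizon.

\begin{definition}
Let $m\ge2$, $l\in\{0,-\frac12\}^m$, $B=l+[0,1]^m$ and $\widehat B=l+[0,6m]^m$. A
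\emph{chain} consists of a rational point $u_0\in B$ and a polynomial map
$G=(G^-,G^+):\R^m\times\R^m\to\R^m\times\R^m$ with rational coefficients that is
monotone on $\widehat B\times\widehat B$. For $u=(u_1,\dots,u_N)\in B^N$, put
\[
\mathcal F_h(u)=G^+(u_{h-1},u_h)+G^-(u_h,u_{h+1})\quad(1\le h<N),\qquad
\mathcal F_N(u)=G^+(u_{N-1},u_N).
\]
We say that $u$ \emph{solves} the chain if $\ip{\mathcal F(u)}{u'-u}\ge0$ for all
$u'\in B^N$.
\end{definition}

\paragraph{The game of a chain.}
Let $A=\{0,1\}$. For each $i\le m$ there are five states: a decision state $\sd_i$,
two states $\sff_i^0,\sff_i^1$ that hold a fresh decision, and two states
$\so_i^0,\so_i^1$ that hold an old one. Transitions are deterministic. Action $a$
takes $\sd_i$ to $\sff_i^a$, and every action takes $\sff_i^b$ to $\so_i^b$ and
$\so_i^b$ to $\sd_i$. Let $w_1=1/6$ and $w_i=1/(6(m-1))$ for $i\ge2$. The initial
distribution is
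\[
\mu_0(\sd_i)=\mu_0(\so_i^0)=w_i,\quad \mu_0(\so_i^1)=0,\quad
\mu_0(\sff_i^1)=w_i(u_{0,i}-l_i),\quad \mu_0(\sff_i^0)=w_i-\mu_0(\sff_i^1).
\]
For $\mu\in\mathcal P(S)$, put $u_i^-=l_i+\mu(\so_i^1)/w_i$ and
$u_i^+=l_i+\mu(\sff_i^1)/w_i$. The reward is $r(s,a,\mu)=-a-g(s,\mu)$, where
\[
g(\sff_i^1,\mu)=\frac{G_i^+(u^-,u^+)}{w_i}-1,\qquad
g(\so_i^1,\mu)=\frac{G_i^-(u^-,u^+)}{w_i},
\]
and $g=0$ at the other states. Only $\mu_0$ depends on $u_0$.

Each $\sd_i$ has mass $w_i$ at every stage. We associate with $\rho\in\K$ its
\emph{decisions} $u\in B^N$ and its \emph{waste} $\ell(\rho)$:
\[
u_{h,i}=l_i+\frac{\rho_{h-1}(\sd_i,1)}{w_i},\qquad
\ell(\rho)=\sum_{h=0}^N\ \sum_{s\notin\{\sd_1,\dots,\sd_m\}}\rho_h(s,1)
+\sum_i\rho_N(\sd_i,1).
\]
The waste is the mass that pays for action $1$ where it has no effect. Each
$u\in B^N$ belongs to exactly one flow without waste, denoted $\rho[u]$. If $\rho$
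has decisions $u$, then $\|\rho-\rho[u]\|_1=2\ell(\rho)$.

\begin{lemma}\label{lem:game}
The game of a chain is stagewise monotone. If $\rho,\rho'\in\K$ have decisions
$u,u'$, then
\begin{equation}\label{eq:pair}
\ip{F(\rho)}{\rho'-\rho}=\ip{\mathcal F(u)}{u'-u}+\ell(\rho')-\ell(\rho).
\end{equation}
Consequently, $\Sol=\{\rho[u]:u\text{ solves the chain}\}$.
\end{lemma}

To impose constraints, split the variables of a stage as $(p,y)$, where the
coordinates of $y$ have $l_i=0$. Let $c=(c_j)$ be convex polynomials of degree at
most two in $(p^-,p^+)$, one for each coordinate of $y$. Define a map $G_c$ of degree
at most two by its components
\begin{equation}\label{eq:Gc}
\sum_jy_j^+\nabla c_j(p^-,p^+)\ \text{ in }(p^-,p^+),\qquad
0\ \text{ in }y^-,\qquad y^+-c(p^-,p^+)\ \text{ in }y^+.
\end{equation}
This is the usual saddle operator of a quadratic penalty.

\begin{lemma}\label{lem:Gc}
For $\omega,\bar\omega\in\widehat B\times\widehat B$, we have
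$\ip{G_c(\omega)-G_c(\bar\omega)}{\omega-\bar\omega}\ge\|y^+-\bar y^+\|^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:chain}. When $y_1=\dots=y_N=0$, the
$p$-components of \eqref{eq:Gc} vanish, and the variational inequality in $y_h$ says
exactly that $c(p_{h-1},p_h)\le0$.

\section{Convergence Time of the Anchored Iteration}\label{sec:time}

\paragraph{The ten-state game.}
Take $m=2$, variables $(x,y)\in[0,1]^2$, $u_0=(0,0)$, and $G=G_c$ for the single
constraint
\begin{equation}\label{eq:square}
x_h^2\le x_{h-1}.
\end{equation}
Let $\mathsf G$ be the game of this chain. With $x^-=6\mu(\so_1^1)$,
$x^+=6\mu(\sff_1^1)$ and $y^+=6\mu(\sff_2^1)$, its rewards are
\begin{gather*}
r(\sff_1^1,a,\mu)=1-a-12x^+y^+,\qquad r(\so_1^1,a,\mu)=-a+6y^+,\\
r(\sff_2^1,a,\mu)=1-a-6\bigl(y^++x^--(x^+)^2\bigr),
\end{gather*}
and $r=-a$ at the other seven states. Since $x_0=0$, the constraints
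\eqref{eq:square} force $x\equiv0$. A violation of size $\delta$ at the first stage,
however, allows $x_h=\delta^{2^{-h}}$.

\begin{theorem}\label{thm:slow}
For every $H\ge2$, the game $\mathsf G$ has a unique MFE $\rho^*$, with state flow
$\mu^*$. Run \eqref{eq:alg} with $\rho^0$ equal to the occupation flow of the uniform
policy.
\begin{enumerate}
\item[(a)] For each $H$ and all sufficiently large $T$,
\[
C_H^{-1}\,T^{-1/(2^{H+1}-2)}\le\|\rho^T-\rho^*\|\le C_H\,T^{-1/(2^{H+1}-2)}.
\]
\item[(b)] For all $H$ and all $T\ge(CH)^8$,
\[
\Bigl|\#\bigl\{h:\|\mu_h^T-\mu_h^*\|_1\le\tfrac1{12}\bigr\}
-\min\{H,\log_2\log_2T\}\Bigr|\le C.
\]
In particular, $\max_h\|\mu_h^T-\mu_h^*\|_1>\frac1{12}$ whenever
$(CH)^8\le T\le2^{2^{H-C-1}}$.
\end{enumerate}
\end{theorem}

The main tool compares the iterates with an arbitrary flow of small residual. It
extends the recursion used in \cite[Appendix B]{ABS} to identify the limit.

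\begin{lemma}\label{lem:compare}
Suppose that Assumptions~\ref{ass:mon} and~\ref{ass:poly} hold. For every anchor,
every $\tilde\rho\in\K$ and every $T\ge1$,
\[
\|\rho^T-\tilde\rho\|^2\le\frac{2\gamma}{T}\sum_{k=0}^{T-1}
\ip{\rho^0-\tilde\rho}{\rho^k-\tilde\rho}_+
+C\Bigl(\frac H{\sqrt T}+\sqrt{HT}\,\res(\tilde\rho)\Bigr).
\]
\end{lemma}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:slow}]
There is a flow with residual $O(1/T)$ whose decisions $x_h$ equal those of the
anchor from stage $\lceil\log_2\log_2T\rceil$ onward. Lemma~\ref{lem:compare} keeps
$\rho^T$ within a distance of this flow that is independent of $H$, which gives (b).
For (a), we show that the equilibrium of the problem regularized with weight $\tau$
is at distance of order $\tau^{1/(2^H-1)}$ from $\rho^*$. The iterates follow this
point with $\tau$ of order $T^{-1/2}$. Appendix~\ref{app:time} contains the full
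proofs of all statements in this section.
\end{proof}

The same game forces every algorithm to read exponentially many bits of the reward.

\begin{proposition}\label{prop:bits}
Let $\mathsf G'$ be obtained from $\mathsf G$ by adding $6\cdot2^{-2^H}$ to the reward
at $\sff_1^1$. Then $\mathsf G'$ is stagewise monotone, and each of its equilibrium
state flows $\mu$ satisfies $\sum_h\|\mu_h-\mu_h^*\|_1\ge\frac1{12}$. Hence, if
reward evaluations may have adversarial errors of size $6\cdot2^{-2^H}$, no algorithm
returns, in each of the two games and with probability greater than $\frac12$, a
state flow at distance less than $\frac1{24}$ from an equilibrium in this norm.
\end{proposition}

Next we show that no fixed game with polynomial rewards is worse than doubly
exponential. The MFE need not be unique here.

\begin{theorem}\label{thm:upper}
Fix $(S,A,r,P,\mu_0)$ satisfying Assumption~\ref{ass:poly}. For every $H$ at which
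Assumption~\ref{ass:mon} holds, every anchor, and every $\varepsilon\in(0,1]$,
\[
\|\rho^T-\Pi_\Sol(\rho^0)\|\le\varepsilon
\qquad\text{for all }T\ge(2/\varepsilon)^{2^{CH}}.
\]
\end{theorem}

Finally, the example needs both a nonlinear reward and the absence of strict
monotonicity.

\begin{proposition}\label{prop:fast}
In the setting of Theorem~\ref{thm:upper}, the following hold for all $T\ge1$.
\begin{enumerate}
\item[(a)] If the reward is strictly monotone and $\mu^*$ is the equilibrium state
flow, then $\max_h\|\mu_h^T-\mu_h^*\|_1^q\le CH/\sqrt T$ for an integer $q$ that does
not depend on $H$.
\item[(b)] If the reward is affine in $\mu$, then
$\|\rho^T-\Pi_\Sol(\rho^0)\|\le2^{CH}T^{-1/4}$.
\end{enumerate}
\end{proposition}

\section{Hardness with a Fixed Reward Function and Kernel}\label{sec:hard}

The MFE of $\mathsf G$ is easy to write down, so one might hope that an algorithm
with exact access to the coefficients always does well. We now give evidence against
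this.

The problem \textsc{PosSLP} asks whether a given straight-line program over
$\{+,-,\times\}$, starting from $1$, produces a positive integer. The problem
\textsc{Square-Root-Sum} asks whether $\sum_{i=1}^n\sqrt{a_i}\ge b$ for positive
integers given in binary. The second is solvable in polynomial time with an oracle
for the first \cite{ABKM}. To our knowledge, neither is known to lie in NP.

\begin{definition}
A \emph{register machine} has a finite control, two binary stacks, and finitely many
integer registers $R_i$. The input is placed on the first stack, and the registers
start at zero. Two control states, $\mathrm{acc}$ and $\mathrm{rej}$, are halting and
leave the configuration unchanged. Every other control state carries one instruction,
which takes one step. An instruction is a push, a pop, an assignment $R_i\gets1$,
$R_i\gets R_j\pm R_k$ or $R_i\gets R_jR_k$, or a two-way branch. A branch tests the
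top bit of a stack, whether a stack is empty, or whether $R_i>0$.
\end{definition}

\begin{theorem}\label{thm:sim}
From a register machine one can construct in polynomial time a tuple $(S,A,r,P)$,
with two actions, deterministic transitions and a stagewise monotone quadratic
reward, together with a state $\sd_1$. From an input word one can then construct in
polynomial time a rational $\mu_0$ with $\mu_0(\sd_1)=1/6$ such that the following
holds. If the machine halts on this word within $K$ steps, then for every
$H\ge2K+2$ the game $(S,A,r,P,\mu_0,H)$ has a unique MFE, and
\[
\pi_0^*(1\mid\sd_1)=
\begin{cases}1&\text{if the machine accepts,}\\0&\text{if the machine rejects.}\end{cases}
\]
\end{theorem}

\begin{proof}[Outline of the proof]
The dynamics of the machine are far from monotone. We store the configuration at
stage $h$ multiplied by a scale $t_h=\lambda t_{h-1}^2$. For small $\lambda$, the
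rescaled dynamics are contractive and can be enforced by a monotone operator. We add
two variables $x_h,\bar x_h$ whose sum must be at least $t_{h-1}$. Rejection forces
$x$ to zero, and acceptance forces $\bar x$ to zero. Squaring constraints carry this
zero back to the first stage, where the scale is $1$. All constraints can be
satisfied together, so their multipliers vanish and the computation is undisturbed.
The details are in Appendix~\ref{app:hard}.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider games with two actions, deterministic transitions and stagewise monotone
quadratic rewards, under the promise that the MFE is unique. The problem of
approximating $\mu_1^*$ with $\ell_1$ error less than $1/12$ is
\begin{enumerate}
\item[(a)] \textsc{PosSLP}-hard, if the whole game is the input and $H$ is in unary;
\item[(b)] \textsc{Square-Root-Sum}-hard for one fixed $(S,A,r,P)$, if the input is
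$(\mu_0,H)$ with $H$ in unary;
\item[(c)] EXPTIME-hard for one fixed $(S,A,r,P)$, and therefore not solvable in
polynomial time, if the input is $(\mu_0,H)$ with $H$ in binary.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For a fixed weakly monotone game with polynomial rewards, the anchored iteration
makes the residual small in a number of steps linear in $H$. Making the distance to
the limit small takes $2^{2^{\Theta(H)}}$ steps in the worst case, even if the MFE is
unique and the rewards are quadratic. An algorithm that did this in time polynomial
in $H$ and the bit size of $\mu_0$, for every fixed $(S,A,r,P)$, would solve
\textsc{Square-Root-Sum} in polynomial time.

Our doubly exponential lower bound is proved for the iteration \eqref{eq:alg}. For
arbitrary algorithms with exact data and a unary horizon, the evidence consists of
reductions. We do not know whether a fixed $(S,A,r,P)$ can be \textsc{PosSLP}-hard
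with a unary horizon, since our simulation uses additional states for every register.

\appendix

\section{Proofs of the Statements in Section~\ref{sec:chain}}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Any $\mu,\nu\in\mathcal P(S)$ determine points $\omega=(u^-,u^+)$ and $\bar\omega$ of
$\widehat B\times\widehat B$. The weights $w_i$ cancel in $\Delta$, so
$\Delta(\mu,\nu)=\ip{G(\omega)-G(\bar\omega)}{\omega-\bar\omega}\ge0$.

For $\rho\in\K$ and $h\ge1$, the point determined by $\mu_h^\rho$ is
$(u_{h-1},u_h)$. The state masses at stage $0$, and those of the old states at stage
$1$, are the same for all flows. Passing from $\rho$ to $\rho'$ adds the mass
$w_i(u'_{h,i}-u_{h,i})$ to the pair $(\sd_i,1)$ at stage $h-1$, to the state
$\sff_i^1$ at stage $h$, and, if $h<N$, to the state $\so_i^1$ at stage $h+1$. The
action cost at the first of these and the values of $g$ at the others sum to
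$\mathcal F_{h,i}(u)/w_i$. The remaining action costs contribute
$\ell(\rho')-\ell(\rho)$. This proves \eqref{eq:pair}.

If $\rho\in\Sol$, taking $\rho'=\rho[u]$ gives $\ell(\rho)=0$. Taking
$\rho'=\rho[u']$ then shows that $u$ solves the chain. The converse follows from
\eqref{eq:pair} and $\ell(\rho')\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Gc}]
Write $p$ and $\bar p$ for the $(p^-,p^+)$ parts of $\omega$ and $\bar\omega$. Let
$D_j(p,\bar p)=c_j(p)-c_j(\bar p)-\ip{\nabla c_j(\bar p)}{p-\bar p}$, which is
nonnegative by convexity. The inner product in the lemma equals
\[
\|y^+-\bar y^+\|^2+\sum_j\bigl(y_j^+D_j(\bar p,p)+\bar y_j^+D_j(p,\bar p)\bigr),
\]
and $y^+,\bar y^+\ge0$.
\end{proof}

Two decision vectors $u,u'$ share the initial point $u_0$. Hence, with
$\omega_h=(u_{h-1},u_h)$ and $\omega'_h=(u'_{h-1},u'_h)$,
\begin{equation}\label{eq:sum}
\ip{\mathcal F(u)-\mathcal F(u')}{u-u'}
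=\sum_{h=1}^N\ip{G(\omega_h)-G(\omega'_h)}{\omega_h-\omega'_h}.
\end{equation}

\section{Proofs of the Statements in Section~\ref{sec:time}}\label{app:time}

\subsection{General estimates}

By monotonicity and Lipschitz continuity, all $\rho,\rho'\in\K$ satisfy
\begin{equation}\label{eq:contract}
\|(1-\beta_k)(\rho-\rho')-\alpha_k(F(\rho)-F(\rho'))\|\le q_k\|\rho-\rho'\|,
\qquad q_k^2=1-\frac{2\gamma-1}{k+\gamma}+\beta_k^2.
\end{equation}
For $\tau>0$ and $z\in\K$, let $J_\tau(z)$ be the unique $\zeta\in\K$ with
$\tau(z-\zeta)\in F(\zeta)+N_\K(\zeta)$. Equivalently,
\begin{equation}\label{eq:tik}
\ip{F(\zeta)}{\zeta-\rho}\le\tau\ip{z-\zeta}{\zeta-\rho}\qquad\text{for all }\rho\in\K.
\end{equation}
As the resolvent of a monotone operator, $J_\tau$ is nonexpansive.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $d_k=\rho^k-\tilde\rho$, $a_k=\|d_k\|^2$, $b_k=\ip{d_0}{d_k}_+$ and
$t=k+\gamma$. Choose $e\in F(\tilde\rho)+N_\K(\tilde\rho)$ with
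$\|e\|=\res(\tilde\rho)$. Then
$\tilde\rho=\Pi_\K(\tilde\rho-\alpha_kF(\tilde\rho)+\alpha_ke)$, so
\[
\|d_{k+1}\|\le\|v\|+\alpha_k\|e\|,\qquad
v=(1-\beta_k)d_k-\alpha_k(F(\rho^k)-F(\tilde\rho))+\beta_kd_0.
\]
Since $\|d_{k+1}\|\le\sqrt{2H}$, this gives
$a_{k+1}\le\|v\|^2+2\sqrt{2H}\,\alpha_k\|e\|$. By \eqref{eq:contract},
\[
\|v\|^2\le q_k^2a_k+2\beta_kb_k+4HL\alpha_k\beta_k+2H\beta_k^2.
\]
Using $q_k^2\le1-2/t+\beta_k^2$ and $a_k\le2H$, we obtain
\[
a_{k+1}\le\Bigl(1-\frac2t\Bigr)a_k+\frac{E_k}{t},\qquad
E_k=2\gamma b_k+\frac{CH}{\sqrt t}+C\sqrt{Ht}\,\|e\|.
\]
Multiply by $t(t-1)$ and sum over $k<T$. The terms in $a_k$ telescope, leaving
\[
(T+\gamma-1)(T+\gamma-2)\,a_T\le2H\gamma^2+(T+\gamma-2)\sum_{k<T}E_k.
\]
Thus $a_T\le2H\gamma^2T^{-2}+T^{-1}\sum_{k<T}E_k$, which implies the lemma.
\end{proof}

\subsection{The ten-state game}

Let $\rho^*=\rho[0]$. Since $\mathcal F(0)=0$, it is an MFE. The $y_h$-component of
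$\mathcal F(x,y)$ is $y_h+x_{h-1}-x_h^2$.

\begin{lemma}\label{lem:example}
Let $\rho\in\K$ have decisions $u=(x,y)$.
\begin{enumerate}
\item[(i)] $\|y\|^2+\ell(\rho)\le\ip{F(\rho)}{\rho-\rho^*}\le\gap(\rho)$.
\item[(ii)] $x_h\le2\bigl(\|y\|+\gap(\rho)\bigr)^{2^{-h}}$ for $1\le h\le N$.
\item[(iii)] Let $\tilde x\in[0,1]^N$ satisfy $\tilde x_h^2\le\tilde x_{h-1}$ for
$h\ge2$. Put $\tilde\rho=\rho[(\tilde x,0)]$ and $\delta=\tilde x_1^2$. Then
$\res(\tilde\rho)\le6\delta$ and $\ip{F(\rho)}{\rho-\tilde\rho}\ge-\delta^2/4$.
\end{enumerate}
In particular, $\rho^*$ is the only MFE.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:pair}, \eqref{eq:sum}, Lemma~\ref{lem:Gc} and
$\mathcal F(0)=0$.

For (ii), let $u'$ have $y_h'=1$ and all other coordinates zero. Then
\[
\gap(\rho)\ge\ip{F(\rho)}{\rho-\rho[u']}
=\ip{F(\rho)}{\rho-\rho^*}-(y_h+x_{h-1}-x_h^2).
\]
Hence $x_h^2\le x_{h-1}+\eta$, where $\eta=\|y\|+\gap(\rho)$. If $\eta>1$, the claim
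is trivial. Otherwise it follows by induction from $x_0=0$, because
$2\eta^{2^{1-h}}+\eta\le4\eta^{2^{1-h}}$.

For (iii), the $x$-components of $\mathcal F(\tilde x,0)$ vanish. Its $y_h$-components
are nonnegative for $h\ge2$, and its $y_1$-component is $-\delta$. Therefore
\[
\ip{F(\tilde\rho)}{\rho-\tilde\rho}\ge-\delta y_1
=-6\delta\,(\rho-\tilde\rho)_0(\sd_2,1)\qquad\text{for all }\rho\in\K.
\]
So adding $6\delta$ to one coordinate of $F(\tilde\rho)$ produces an element of
$-N_\K(\tilde\rho)$, which bounds the residual. By \eqref{eq:pair}, \eqref{eq:sum} and
Lemma~\ref{lem:Gc}, we also have
$\ip{F(\rho)}{\rho-\tilde\rho}\ge y_1^2-\delta y_1\ge-\delta^2/4$.

Finally, if $\gap(\rho)=0$, then (i) and (ii) give $y=0$, $\ell(\rho)=0$ and $x=0$.
\end{proof}

We need one identity for the uniform anchor. The decision $u_{h,i}$ affects
$\kappa_h$ pairs of coordinates of $\rho[u]$, where $\kappa_h=3$ for $h<N$ and
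$\kappa_N=2$. These are the two actions at $\sd_i$ at stage $h-1$, the two fresh
states at stage $h$, and the two old states at stage $h+1$, the last four with action
$0$. All these pairs are disjoint. Each carries the masses $u_{h,i}/6$ and
$(1-u_{h,i})/6$, whereas $\rho^0$ gives its two members equal mass. It follows that
\begin{equation}\label{eq:anchor}
\ip{\rho^0-\rho[u']}{\rho[u]-\rho[u']}
=\frac1{36}\sum_{h,i}\kappa_h(1-2u'_{h,i})(u_{h,i}-u'_{h,i}).
\end{equation}
The same description gives $\|\rho-\rho^*\|\le\|u\|+2\ell(\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:slow}(a)]
Put $\theta=1/(2^H-1)\le1/3$. For $0<\tau\le1$, let $\zeta(\tau)=J_\tau(\rho^0)$, let
$(x,y)$ be its decisions, and let $d(\tau)=\|\zeta(\tau)-\rho^*\|$.

\emph{Step 1: $d(\tau)\le C_H\tau^\theta$.}
By \eqref{eq:tik} and Lemma~\ref{lem:example}(i),
\[
\gap(\zeta(\tau))\le2H\tau,\qquad
\|y\|^2+\ell(\zeta(\tau))\le\sqrt{2H}\,\tau d(\tau).
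\]
Part (ii) of that lemma now gives
$d(\tau)\le C_H\bigl(\sqrt{\tau d(\tau)}+\tau\bigr)^{2^{-N}}$. Either
$d(\tau)\le\tau$, or $d(\tau)^{2^H}\le C_H\tau d(\tau)$. The bound holds in both cases.

\emph{Step 2: $d(\tau)\ge C_H^{-1}\tau^\theta$.}
Put $\xi=(\tau/9)^\theta$ and $\tilde x_h=\xi^{2^{N-h}}$ in
Lemma~\ref{lem:example}(iii). Then $\delta^2=\xi^{2^H}=\tau\xi/9$. By
\eqref{eq:anchor}, $\ip{\rho^0-\rho^*}{\tilde\rho-\rho^*}\ge\xi/18$. Combining these
facts with \eqref{eq:tik},
\[
-\frac{\xi}{36}\le\ip{\rho^0-\zeta(\tau)}{\zeta(\tau)-\tilde\rho}
\le-\frac{\xi}{18}+2\sqrt{2H}\,d(\tau).
\]
Thus $d(\tau)\ge\xi/(72\sqrt{2H})$.

\emph{Step 3: the iterates follow $\zeta$.}
The curve $\zeta$ is bounded and semialgebraic. By Puiseux's theorem, it is given
for small $\tau$ by a convergent power series in a fractional power of $\tau$. By
Steps 1 and 2, there is a vector $v\ne0$ such that
\[
\zeta(\tau)=\rho^*+v\tau^\theta+o(\tau^\theta),\qquad
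\zeta'(\tau)=\theta v\tau^{\theta-1}+o(\tau^{\theta-1}).
\]
Put $\tau_k=\beta_k/\alpha_k=\gamma L/\sqrt{k+\gamma}$ and
$e_k=\|v\|\tau_k^\theta$. Then
\[
\|\zeta(\tau_{k+1})-\zeta(\tau_k)\|=\frac{\theta/2+o(1)}k\,e_k,\qquad
\frac{e_k}{e_{k+1}}=1+\frac{\theta/2+o(1)}k.
\]
The point $\zeta(\tau_k)$ is fixed by the $k$th update in \eqref{eq:alg}. By
\eqref{eq:contract}, this update has Lipschitz constant
$q_k=1-(\gamma-\frac12+o(1))/k$. Hence $s_k=\|\rho^k-\zeta(\tau_k)\|/e_k$ satisfies
\[
s_{k+1}\le\frac{e_k}{e_{k+1}}\Bigl(q_ks_k+\frac{\theta/2+o(1)}k\Bigr)
\le\Bigl(1-\frac1k\Bigr)s_k+\frac1{4k}
\]
for large $k$. Here we used $\gamma-\frac12-\frac\theta2\ge\frac43$ and
$\frac\theta2\le\frac16$. Thus $\limsup s_k\le\frac14$, and eventually
$\frac12e_k\le\|\rho^k-\rho^*\|\le\frac32e_k$. Since $e_k$ has order $k^{-\theta/2}$,
the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(b)]
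Let $C_1\ge1$ be a constant for which \eqref{eq:rate} holds. Assume that
$T\ge\max\{(4C_1H)^8,2^{128}\}$, and put $\Lambda=\log_2\log_2T$. Write $(x^k,y^k)$
for the decisions of $\rho^k$. For $k\ge\sqrt T$ we have
$\gap(\rho^k)\le T^{-1/8}/4$, so Lemma~\ref{lem:example} gives
\begin{equation}\label{eq:early}
\ell(\rho^k)\le1,\qquad \|y^k\|\le\tfrac12T^{-1/16},\qquad \sum_hy_h^k\le1,\qquad
x_h^k\le2\cdot2^{-2^{\Lambda-4-h}}.
\end{equation}
For $h\ge1$, with $x_0^T=y_0^T=0$,
\begin{equation}\label{eq:l1}
\|\mu_h^T-\mu_h^*\|_1=\tfrac13\bigl(x_h^T+y_h^T+x_{h-1}^T+y_{h-1}^T\bigr).
\end{equation}
If $h\le\Lambda-7$, each of these four terms is at most $2^{-7}$. All such stages
are therefore counted, which proves the lower bound on the count.

For the upper bound, let $j=\lceil\Lambda\rceil$ and
$\tilde x_h=2^{-2^{\max\{j-h,0\}}}$. Lemma~\ref{lem:example}(iii) applies with
$\delta=2^{-2^j}\le1/T$, so $\res(\tilde\rho)\le6/T$. Moreover,
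$\tilde x_h\le\frac12$, with equality for $h\ge j$. By \eqref{eq:anchor} and
\eqref{eq:early}, every $k\ge\sqrt T$ satisfies
\[
\ip{\rho^0-\tilde\rho}{\rho^k-\tilde\rho}
\le2\ell(\rho^k)+\sum_hy_h^k+\sum_{h<j}x_h^k
\le3+2\sum_{i\ge0}2^{-2^{i-4}}\le C.
\]
For the at most $\sqrt T+1$ smaller values of $k$, the inner product is at most $2H$.
Lemma~\ref{lem:compare} now gives $\|\rho^T-\tilde\rho\|^2\le C$, and hence
$\sum_h(x_h^T-\tilde x_h)^2\le36C$. By \eqref{eq:l1}, each counted stage $h\ge j$ has
$x_h^T\le\frac14$ and contributes at least $\frac1{16}$ to this sum. The number of
such stages is therefore bounded by a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Adding a constant to one reward does not change $\Delta$. Put $\eta=2^{-2^H}$ and
$\tilde x_h=2^{-2^{N-h}}$, so that $\delta^2=\eta$ in Lemma~\ref{lem:example}(iii).
Let $\rho$ be an MFE of $\mathsf G'$ with decisions $(x,y)$. Testing its equilibrium
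condition against $\tilde\rho$ gives
\[
\eta\sum_h(x_h-\tilde x_h)\ge\ip{F(\rho)}{\rho-\tilde\rho}\ge-\eta/4,
\]
where $F$ is the operator of $\mathsf G$. Since $\tilde x_N=\frac12$, we get
$\sum_hx_h\ge\frac14$. The identity \eqref{eq:l1}, applied to $\rho$, gives the
distance bound. For the last claim, the oracle may answer according to $\mathsf G$ in
both games, and no output is correct for both.
\end{proof}

\subsection{Upper bounds}

Let $p=\Pi_\Sol(\rho^0)$. Since $\ip{\rho^0-p}{s-p}\le0$ for $s\in\Sol$, we have
$\ip{\rho^0-p}{\rho-p}\le\sqrt{2H}\,\dist(\rho,\Sol)$. Suppose that, for some
$\eta\ge0$ and $\kappa\ge1$,
\begin{equation}\label{eq:eb}
\dist(\rho,\Sol)\le\eta+\kappa\,\res(\rho)\qquad\text{for all }\rho\in\K.
\end{equation}
Then Lemma~\ref{lem:compare} with $\tilde\rho=p$, together with \eqref{eq:rate}, yields
\begin{equation}\label{eq:transfer}
\|\rho^T-p\|^2\le C\bigl(\sqrt H\,\eta+\kappa H/\sqrt T\bigr).
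\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use quantifier elimination in the following form \cite[Theorem 14.16]{BPR}. Suppose
that a subset of $\R$ is defined by an existential formula with $n$ quantified
variables and integer polynomials of degree at most $d$, where $d\ge2$, whose
coefficients have at most $b$ bits. Then it is defined by a quantifier-free formula
whose integer coefficients have $b\,d^{O(n)}$ bits. To need only one block of
quantifiers, we derive \eqref{eq:eb} through the resolvent.

Testing \eqref{eq:tik} with $\Pi_\Sol(z)$ and using monotonicity gives
$\|J_\tau(z)-z\|\le\dist(z,\Sol)$. Every limit point of $J_\tau(z)$ as
$\tau\downarrow0$ lies in $\Sol$, so $J_\tau(z)\to\Pi_\Sol(z)$. The maps $J_\tau$ are
nonexpansive and $\K$ is compact, so the convergence is uniform on $\K$. Thus, for
each integer $j\ge1$, the set
\[
E_j=\bigl\{\tau\in(0,1]:\ \|J_\tau(z)-J_\sigma(z)\|^2>4^{-j}
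\text{ for some }z\in\K\text{ and }\sigma\in(0,\tau]\bigr\}
\]
is empty or has a positive infimum.

The relation $\zeta=J_\tau(z)$ says that there are vectors $V$ and $\nu$ with
\[
\zeta\in\K,\qquad \nu\ge0,\qquad \ip{\nu}{\zeta}=0,\qquad
\tau(z-\zeta)=F(\zeta)+\mathbf A^\top V-\nu.
\]
Hence $E_j$ has an existential description with $O(H)$ variables, bounded degree and
coefficients of $O(j)$ bits. If $E_j$ is nonempty, its infimum is a boundary point.
It is therefore a positive root of a nonzero integer polynomial whose coefficients
have at most $j2^{CH}$ bits. Cauchy's root bound shows, after enlarging $C$, that
$\tau_j=2^{-j2^{CH}}$ is not in $E_j$. Letting $\sigma\downarrow0$ gives
$\|J_{\tau_j}(z)-\Pi_\Sol(z)\|\le2^{-j}$ for all $z\in\K$.

For any $e\in F(z)+N_\K(z)$, monotonicity gives
$\ip{e-\tau(z-J_\tau(z))}{z-J_\tau(z)}\ge0$. Thus
$\|z-J_\tau(z)\|\le\res(z)/\tau$, and \eqref{eq:eb} holds with $\eta=2^{-j}$ and
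$\kappa=2^{j2^{CH}}$. Choose $j\le C\log_2(2H/\varepsilon)$ so that the first term in
\eqref{eq:transfer} is at most $\varepsilon^2/2$. After enlarging $C$ again, the second
term is at most $\varepsilon^2/2$ for $T\ge(2/\varepsilon)^{2^{CH}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
(a) The polynomial $\Delta$ vanishes on the compact set $\mathcal P(S)^2$ only on the
diagonal. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives constants $q$
and $C$ with $\|\mu-\nu\|_1^q\le C\Delta(\mu,\nu)$ on this set. For $\rho^*\in\Sol$,
\[
\sum_h\Delta(\mu_h^T,\mu_h^*)=\ip{F(\rho^T)-F(\rho^*)}{\rho^T-\rho^*}\le\gap(\rho^T),
\]
and \eqref{eq:rate} completes the proof.

(b) For a set $I$ of coordinates, let $Q_I$ be the polyhedron of all
$(\rho,V,\nu,e)$ with
\[
\rho\in\K,\quad \rho_I=0,\quad \nu\ge0,\quad \nu_{I^c}=0,\quad
e=F(\rho)+\mathbf A^\top V-\nu.
\]
Each $\rho\in\K$ extends to a point of some $Q_I$ with $\|e\|=\res(\rho)$, and points
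with $e=0$ have $\rho\in\Sol$. There are $O(H)$ variables. After clearing
denominators, each constraint has boundedly many nonzero coefficients, all of bounded
size. By Hadamard's inequality, all subdeterminants are at most $2^{CH}$ in absolute
value.

If $Q_I$ contains a point with $e=0$, Hoffman's bound gives
$\dist(\rho,\Sol)\le2^{CH}\|e\|$ on $Q_I$. Indeed, its constant in the maximum norm
is at most the dimension times the largest subdeterminant
\cite[Theorem 10.5]{Schrijver}. Otherwise, the minimum of $\|e\|_\infty$ over a
nonempty $Q_I$ is the positive value of a linear program, and Cramer's rule shows
that it is at least $2^{-CH}$. The same bound then follows from
$\dist(\rho,\Sol)\le\sqrt{2H}$. Now apply \eqref{eq:transfer} with $\eta=0$.
\end{proof}

\section{Proofs of the Statements in Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Step 1: the machine as an iterated map.}
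As in \cite{SS}, encode a stack $b_1b_2\cdots b_k$, with $b_1$ on top, by
$q=\sum_j(2b_j+1)4^{-j}\in[0,1)$. Its nonemptiness indicator and its top bit are
\[
\chi=(4q)_+-(4q-1)_+,\qquad \psi=(4q-2)_+-(4q-3)_+.
\]
A pop replaces $q$ by $4q-2\psi-\chi$, and pushing $b$ replaces it by $(q+2b+1)/4$.
For an integer $R$, the indicator of $R>0$ is $R_+-(R-1)_+$.

Encode a configuration by the vector $v$ consisting of the indicators of the control
states, the two stacks and the registers. Let $\Phi_1(v)$ list the coordinates of
$v$, all products of two registers, and all the positive parts above. For each
control state, the next configuration is an affine function of $\Phi_1(v)$. Multiply
these affine functions by the corresponding indicators and add them. This gives a map
$\Phi_2$ of degree at most two such that $\Phi_2\circ\Phi_1$ performs one step.

Let $v_0,v_1,\dots$ be the configurations on the given input. Define
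\[
\Theta(v,v')=(\Phi_2(v'),\Phi_1(v)),\qquad V_0=(v_0,\Phi_1(v_0)),\qquad
V_h=\Theta(V_{h-1}).
\]
By induction, $V_h=(v_{\lceil h/2\rceil},\Phi_1(v_{\lfloor h/2\rfloor}))$. Let $n$ be
the dimension of $V_h$, and note that $V_0\in[0,4]^n$. Each coordinate of $\Theta$ has
the form $Q_i$ or $(Q_i)_+$, where $Q_i$ is a rational polynomial of degree at most
two. In the second case we call $i$ \emph{rectified}. We write $\mathrm{acc}$ and
$\mathrm{rej}$ for the coordinates of the first block that indicate the halting
states.

\emph{Step 2: rescaling.}
Let $Z$ be the box of all $z=(z^0,\dots,z^n)$ such that $z^i\in[0,1]$ if $i=0$ or $i$
is rectified, and $z^i\in[-\frac12,\frac12]$ otherwise. Define the homogeneous
quadratic polynomials
\[
\Psi^0(z)=\lambda(z^0)^2,\qquad
\Psi^i(z)=\frac\lambda8(z^0)^2\,Q_i\Bigl(\frac{8z^1}{z^0},\dots,\frac{8z^n}{z^0}\Bigr).
\]
Put $m=n+8$. Choose a rational $\lambda\in(0,1)$ so small that $\Psi$ is
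$\frac12$-Lipschitz and $\|\Psi\|_\infty\le\frac14$ on $[-1,6m]^{n+1}$. Such a
$\lambda$ is computed in polynomial time from the coefficients of the $Q_i$, and it
does not depend on the input word. Put $t_0=1$, $t_h=\lambda t_{h-1}^2$ and
$\hat z_h=t_h(1,V_h/8)$. Then $\hat z_0\in Z$ and
\begin{equation}\label{eq:orbit}
\hat z_h=\Pi_Z\bigl(\Psi(\hat z_{h-1})\bigr).
\end{equation}
Indeed, $\Psi^i(\hat z_{h-1})=t_hQ_i(V_{h-1})/8$ has absolute value at most
$\frac14$, so the projection only takes positive parts of the rectified coordinates.

\emph{Step 3: the chain.}
The variables of a stage are $(x,\bar x,z,y)\in[0,1]^2\times Z\times[0,1]^5$, and the
initial point is $u_0=(0,0,\hat z_0,0)$. Let $c\le0$ express the five convex
constraints
\begin{equation}\label{eq:five}
\begin{gathered}
\lambda x_{h-1}^2\le x_h\le z_{h-1}^0-8z_{h-1}^{\mathrm{rej}},\qquad
\lambda\bar x_{h-1}^2\le\bar x_h\le z_{h-1}^0-8z_{h-1}^{\mathrm{acc}},\\
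x_h+\bar x_h\ge z_{h-1}^0.
\end{gathered}
\end{equation}
Let $G$ be $G_c$ with $\frac12z^-$ added to its $z^-$-component and
$\frac12z^+-\Psi(z^-)$ added to its $z^+$-component. For increments $d^-,d^+$ of
$z^-,z^+$, the added terms contribute at least
\[
\tfrac12\|d^-\|^2+\tfrac12\|d^+\|^2-\tfrac12\|d^-\|\,\|d^+\|\ge\tfrac14\|d^+\|^2
\]
to the monotonicity inner product. Thus $G$ is monotone on
$\widehat B\times\widehat B$, and Lemma~\ref{lem:Gc} and \eqref{eq:sum} give
\begin{equation}\label{eq:strong}
\ip{\mathcal F(u)-\mathcal F(u')}{u-u'}\ge\|y-y'\|^2+\tfrac14\|z-z'\|^2.
\end{equation}
We take the game of this chain. Since $G$ depends only on the machine, so does
$(S,A,r,P)$. The input word enters only through $\hat z_0$, and hence through $\mu_0$.

\emph{Step 4: the solution.}
Suppose that the machine accepts within $K$ steps and that $N-1\ge2K$. Then
$V_h^{\mathrm{rej}}=0$ and $V_h^{\mathrm{acc}}\in\{0,1\}$ for all $h$, and
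$V_{N-1}^{\mathrm{acc}}=1$. Consider
\[
x_h=t_{h-1},\quad \bar x_h=0,\quad y_h=0,\qquad z_h=\hat z_h\ \ (h<N),\quad
z_N=\Pi_Z\bigl(2\Psi(\hat z_{N-1})\bigr).
\]
This point satisfies \eqref{eq:five}, so the variational inequality holds in $y$.
Because $y=0$, the $x$- and $\bar x$-components of $\mathcal F$ vanish. The
$z_h$-component is $z_h-\Psi(z_{h-1})$ for $h<N$, and $\frac12z_N-\Psi(z_{N-1})$ for
$h=N$. By \eqref{eq:orbit} and the choice of $z_N$, the variational inequality also
holds in $z$. The point therefore solves the chain.

For any two solutions, the left side of \eqref{eq:strong} is nonpositive. So every
solution has the same $z$ and has $y=0$, and hence satisfies \eqref{eq:five}. Since
$V_{N-1}^{\mathrm{acc}}=1$, this forces $\bar x_N=0$. The constraints
$\lambda\bar x_{h-1}^2\le\bar x_h$ then give $\bar x\equiv0$, and the remaining
constraints give $x_h=t_{h-1}$. The solution is therefore unique, with $x_1=1$.

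If the machine rejects, the same argument with $x$ and $\bar x$ exchanged gives a
unique solution with $x_1=0$. By Lemma~\ref{lem:game}, the MFE is unique and
$\pi_0^*(1\mid\sd_1)=x_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
In Theorem~\ref{thm:sim}, $\mu_1^*(\sff_1^1)$ equals $1/6$ if the machine accepts and
$0$ if it rejects. An approximation with error less than $1/12$ tells the two cases
apart. It remains to choose the machines.

(a) A straight-line program followed by a test of its output is a register machine
that halts in a linear number of steps.

(b) We use the method of \cite{Tiwari} and check that a fixed number of registers
suffices. Let $M=b+\sum_ia_i$ and $\alpha=\sum_i\sqrt{a_i}-b$. The number $\alpha$ is
an algebraic integer of degree at most $2^n$, and its conjugates have absolute value at
most $M$. Hence $\alpha=0$ or $|\alpha|\ge M^{-2^n}$.

For $a=a_i$, the Newton iterates $s_0=a$, $s_{j+1}=(s_j^2+a)/(2s_j)$ lie in
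$[\sqrt a,a]$ and satisfy
\[
\frac{s_j-\sqrt a}{s_j+\sqrt a}=\Bigl(\frac{\sqrt a-1}{\sqrt a+1}\Bigr)^{2^j},
\qquad\text{so that}\qquad 0\le s_j-\sqrt a\le2Me^{-2^j/M}.
\]
For $j=n+2\lceil\log_2M\rceil+2$, the $n$ errors sum to less than $M^{-2^n}$. Thus
$\alpha\ge0$ if and only if the sum of the $n$ Newton iterates is at least $b$.

The machine treats the $a_i$ one at a time. It loads $a_i$ into a register by doubling
and adding. It stores $s_j$ as a numerator and a denominator, with the update
$(p,q)\gets(p^2+aq^2,2pq)$. It adds the result to a running sum $U/W$, initially
$0/1$, by $(U,W)\gets(Uq+pW,Wq)$. At the end it accepts if $U-bW+1>0$. The two stacks
simulate a Turing machine tape, which holds the input and the loop counters. This is
one fixed register machine with polynomial running time, so $H=2K+2$ can be written
in unary.

(c) Take a fixed machine that uses only its stacks and decides an EXPTIME-complete
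language within $K=2^{\mathrm{poly}(n)}$ steps on inputs of length $n$. Then $H=2K+2$
has polynomially many bits. The last assertion follows from the time hierarchy
theorem.
\end{proof}

\end{document}
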